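# The Losses for Which Boosting Follows the Regularized Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosset, Zhu and Hastie (2004) conjectured that, for any convex loss, boosting with a vanishing step size follows the $l_1$-regularized path whenever that path is monotone. We show that the conjecture is false, even for a strongly convex loss with a Lipschitz derivative. We then determine exactly the convex losses for which it holds with a step size that does not depend on the sample or the dictionary. They are the losses whose curvature satisfies an integral condition of Osgood type. The same condition decides, with no monotonicity assumption, whether all sufficiently small step sizes give nearly the same training loss. The squared, exponential and logistic losses satisfy it, and for them we give explicit error bounds. The Huber, hinge, squared hinge and quantile losses do not. For every loss that violates the condition and every small $\varepsilon$, there are data on which step size $\varepsilon/2$ reproduces the regularized path exactly, while step size $\varepsilon$ misses the optimal loss by a constant.

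**Keywords:** boosting, regularized optimization, forward stagewise fitting, Osgood condition

## 1. Introduction and Outline

Boosting fits a linear combination of weak learners $h_1,\dots,h_J$ by decreasing a criterion

$$L(\beta)=\sum_{i=1}^n\pi_i\,\phi\big(F_i(\beta)\big),\qquad F_i(\beta)=b_i+\sum_j\beta_jh_j(\mathbf x_i). \tag{1}$$

Here $\phi:\mathbb R\to\mathbb R$ is a convex loss, the weights $\pi_i\ge0$ sum to one, and $|h_j|\le1$. In regression, $b_i=-y_i$. In classification we absorb the label $y_i$ into $h_j(\mathbf x_i)$, and the offset $b_i$ is zero or the margin of an initial model. We call a choice of weights, offsets and dictionary a *problem*.

There are two standard ways to spend a budget $c$ on the coefficients. One is to solve

$$\hat\beta(c)=\arg\min_{\|\beta\|_1\le c}L(\beta). \tag{2}$$

The other is $\varepsilon$-boosting, which takes $c/\varepsilon$ greedy coordinate steps of length $\varepsilon$ and reaches a point $\beta^\varepsilon(c)$.

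Call a problem *monotone up to $c$* if $\hat\beta(t)$ is unique for $t\le c$ and every $|\hat\beta_j(t)|$ is non-decreasing on $[0,c]$. Conjecture 2 of Rosset et al. (2004) asserts that, for any convex loss and any such problem,

$$\lim_{\varepsilon\to0}\beta^\varepsilon(c)=\hat\beta(c). \tag{3}$$

This is the formal basis for reading early stopping as $l_1$ regularization. Its authors also warned that, for the huge dictionaries used in practice, the required $\varepsilon$ might be uselessly small. So there are two questions: whether (3) is true, and whether one step size works for all dictionaries.

We answer both. The conjecture fails on a problem with five observations and three weak learners (Theorem 7). Our main result, Theorem 3, answers the second question for every convex loss. We define a number $K(s)$, which is roughly the largest value of $|\phi'''|/\phi''$ that can be seen when $\phi$ is known to accuracy $s$. The result is then:

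> Slow boosting attains the optimal loss along monotone regularized paths, uniformly over samples and dictionaries, if and only if $\int_0^1 ds/(sK(s))=\infty$ on every bounded range of fitted values.

Section 2 gives the definitions. Section 3 proves an explicit bound for smooth losses, which also covers non-monotone paths and inexact weak learners. Sections 4 and 5 prove the two directions of the main theorem. Section 6 contains the counterexample to (3) and a lower bound for the exponential loss.

### 1.1 Related Work

For squared error, Efron et al. (2004) and Hastie et al. (2007) describe the infinitesimal stagewise path and show that it agrees with a monotone lasso path. For smooth convex losses, Rosset et al. (2004, Appendix A) prove a local result: the two paths leave a common point in the same direction. These are the closest results to ours. We know of no published proof or refutation of (3) for general losses.

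Other work changes the algorithm or the question. Zhao and Yu (2007) add backward steps. Freund et al. (2017) add a shrinking step for least squares. Tibshirani (2015) extends stagewise fitting to other penalties. Zhang and Yu (2005) and Telgarsky (2013) study convergence of the loss and the margin as $c\to\infty$. Su et al. (2026) study the high-dimensional risk of least squares boosting. Ji et al. (2020) and Paik et al. (2026) compare gradient descent with its own regularized path.

Our upper bounds use the relative entropy method for comparing solutions of an evolution equation (Dafermos, 1979), the curvature condition of Bach (2010), and the uniqueness argument of Osgood (1898). Ohta and Sturm (2012) showed that gradient flows in non-Euclidean norms need not contract. Building a dictionary around a prescribed trajectory is familiar from lower bounds for matching pursuit (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). Those constructions use squared error, for which the effect studied here cannot occur.

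## 2. Boosting as Approximate Steepest Descent

Fix a subgradient $\psi(x)$ of $\phi$ at every $x$. The function $\psi$ is non-decreasing, and equals $\phi'$ wherever that exists. Write $\langle u,v\rangle=\sum_i\pi_iu_iv_i$. The *score* of a learner $h$ at $\beta$ is $-\langle\psi(F(\beta)),h\rangle$. Let $\lambda(\beta)$ be the largest absolute score.

**Algorithm 1** *$\varepsilon$-boosting*

1. Start at $\beta=0$.
2. Repeat:
   - (a) Find the first index $j$ whose score has absolute value $\lambda(\beta)$.
   - (b) Add to $\beta_j$ the step $\varepsilon$ times the sign of that score.

We write $\beta^\varepsilon(k\varepsilon)$ for the $k$th iterate and interpolate linearly. Our upper bounds hold for any way of breaking ties.

### 2.1 Steepest Curves

Let $\phi$ be differentiable. Call a curve $\beta(t)$ *$\xi$-steepest* if $\beta(0)=0$, it is 1-Lipschitz in the $l_1$ norm, and

$$\frac{d}{dt}L(\beta(t))\le-\lambda(\beta(t))+\xi\quad\text{for almost every }t. \tag{4}$$

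**Proposition 1** *Let $\phi$ be differentiable.*

1. *If $\phi'$ varies by at most $\omega$ over distance $\varepsilon$ in the range of fitted values, then $\beta^\varepsilon$ is $2\omega$-steepest. If step 2(a) only finds an absolute score within $\xi_0$ of the largest, it is $(2\omega+\xi_0)$-steepest.*
2. *Any absolutely continuous path of solutions of (2) satisfies (4) with $\xi=0$. The path of a monotone problem is $0$-steepest.*

**Proof** During one step each fitted value moves by at most $\varepsilon$. Hence each score, and also $\lambda$, moves by at most $\omega$. This gives the first part.

A coordinate step of length $u$ from $\hat\beta(t)$ is feasible for the budget $t+u$. Therefore $L(\hat\beta(t+u))\le L(\hat\beta(t))-u\lambda(\hat\beta(t))+o(u)$, which gives (4).

A path of unique solutions is continuous, by compactness. Its norm equals $t$ until it reaches an unconstrained minimizer, after which the path is constant. If it is monotone, no coefficient changes sign. So for $t'<t$,

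$$\|\hat\beta(t)-\hat\beta(t')\|_1=\|\hat\beta(t)\|_1-\|\hat\beta(t')\|_1\le t-t'.\qquad\blacksquare$$

### 2.2 Loss Functions

Let $\Delta_d(x)=\phi(x+2d)-2\phi(x+d)+\phi(x)$, which is non-negative. For $R,s>0$, let $K_R(s)$ be the smallest $K\ge1$ such that

$$|\Delta_d(x+d)-\Delta_d(x)|\le Kd\,\big(\Delta_d(x+d)+\Delta_d(x)\big)+s \tag{5}$$

whenever $d>0$ and $[x,x+3d]\subset[-R,R]$. This is finite because $\phi$ is locally Lipschitz, and it is non-increasing in $s$. We call $\phi$ an *Osgood loss* if

$$\int_0^1\frac{ds}{s\,K_R(s)}=\infty\quad\text{for every }R. \tag{6}$$

For any $\theta\in(0,1)$, the integral diverges exactly when $\sum_j1/K_R(\theta^j)$ does. The condition is easy to check in the following cases.

- **Smooth losses with positive curvature.** If $\phi$ is $C^3$ and $\phi''>0$ on $[-R,R]$, then $|\phi'''|\le K\phi''$ there for some $K$. Adjacent second differences have ratio at most $e^{Kd}$, so $K_R$ is bounded. The squared, exponential, logistic and pseudo-Huber losses are therefore Osgood.

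- **Losses with a scale-invariant point.** Suppose that near some point, after subtracting an affine function, $\phi$ is positively homogeneous of degree $p$ and is not a quadratic polynomial. Then some third difference there is nonzero. Shrinking it toward the point until it equals $2s$ gives $K_R(s)\gtrsim s^{-1/p}$. So the Huber, hinge, squared hinge and quantile losses are not Osgood, and neither is $|x|^p$ for $p\ne2$.

- **The borderline.** Let $\phi''(x)=1+|x|\log^a(1/|x|)$ near zero, with $a>0$, and let $\phi''$ be smooth and positive elsewhere. The largest third difference at spacing $d$ has order $d^3\log^a(1/d)$, so $K_R(s)\asymp\log^a(1/s)$. This loss is Osgood exactly when $a\le1$.

## 3. Boosting as Approximate $l_1$-Constrained Fitting

We compare two fitted vectors $F$ and $G$ by their Bregman divergence

$$D=\sum_i\pi_iB(G_i,F_i-G_i),\qquad B(x,z)=\phi(x+z)-\phi(x)-\phi'(x)z.$$

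For an absolutely continuous solution path, let $V=\int_0^c(\|\hat\beta'(t)\|_1-1)_+\,dt$. This is the extra length that the path spends on backtracking. It is zero for a monotone problem.

**Theorem 2** *Suppose $|b_i|\le R$. Suppose that on $[-R-c,R+c]$ the loss is $C^3$, with $|\phi'|\le M_1$, $\phi''\le M_2$ and $|\phi'''|\le K\phi''$. Run $\varepsilon$-boosting with search error at most $\xi_0$, and let $\hat\beta$ be an absolutely continuous solution path. Put*

$$E=c\,(2M_2\varepsilon+\xi_0)+M_1V.$$

*Then the divergence between $F=F(\beta^\varepsilon(t))$ and $G=F(\hat\beta(t))$ is at most $e^{K(c+V)}E$ for all $t\le c$, and*

$$0\le L(\beta^\varepsilon(c))-L(\hat\beta(c))\le E+c\sqrt{2M_2\,e^{K(c+V)}E}.$$

**Proof** We have

$$B(x,z)=\int_0^z(z-u)\phi''(x+u)\,du,\qquad \partial_xB(x,z)=\int_0^z(z-u)\phi'''(x+u)\,du.$$

Thus $|\partial_xB|\le KB$, and almost everywhere

$$D'\le K\|G'\|_\infty D+\langle\phi'(F)-\phi'(G),\,F'-G'\rangle. \tag{7}$$

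Put $\xi=2M_2\varepsilon+\xi_0$, and let $\lambda_F,\lambda_G$ be the largest absolute scores on the two curves. Proposition 1 bounds the four terms of the inner product:

$$\begin{aligned}\langle\phi'(F),F'\rangle&\le-\lambda_F+\xi,&\qquad-\langle\phi'(F),G'\rangle&\le\lambda_F\|\hat\beta'\|_1,\\ \langle\phi'(G),G'\rangle&\le-\lambda_G,&-\langle\phi'(G),F'\rangle&\le\lambda_G.\end{aligned} \tag{8}$$

Hence $D'\le K\|\hat\beta'\|_1D+\xi+M_1(\|\hat\beta'\|_1-1)_+$. Grönwall's inequality gives the first claim.

The derivative of the difference in losses is at most $-\lambda_F+\xi+\lambda_G\|\hat\beta'\|_1$. So that difference is at most $E+\int_0^c|\lambda_F-\lambda_G|\,dt$. Finally,

$$|\lambda_F-\lambda_G|\le\sum_i\pi_i|\phi'(F_i)-\phi'(G_i)|\le\sqrt{2M_2D},$$

because $(\phi'(x+z)-\phi'(x))^2\le2M_2B(x,z)$. ∎

Neither $n$, nor $J$, nor the conditioning of the dictionary appears in this bound. For the logistic loss, exact search and a monotone problem, the excess loss is at most $\frac12c\varepsilon+\frac12c^{3/2}e^{c/2}\sqrt\varepsilon$.

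## 4. Osgood Loss Functions

We can now state the main result.

**Theorem 3** *For a convex loss $\phi$, the following are equivalent.*

*(a) $\phi$ is an Osgood loss.*

*(b) For every $R$,*

$$\lim_{\varepsilon\to0}\ \sup\ \big[L(\beta^\varepsilon(c))-L(\hat\beta(c))\big]=0,$$

*where the supremum is over $c\le R$ and all problems with $|b_i|\le R$ that are monotone up to $c$.*

*(c) For every $R$,*

$$\lim_{\varepsilon\to0}\ \sup\ \big|L(\beta^{\varepsilon_1}(c))-L(\beta^{\varepsilon_2}(c))\big|=0,$$

*where the supremum is over $c\le R$, step sizes $\varepsilon_1,\varepsilon_2\le\varepsilon$, and all problems with $|b_i|\le R$.*

**Proof** Theorem 5 below shows that (b) and (c) both fail when (a) fails. Here we assume (a).

Fix $R$. All fitted values lie in $I=[-2R,2R]$. Write $K(s)=K_{2R+5}(s)$, and call $s\in(0,1]$ *good* if $K(s)\le s^{-1/8}$. By (6) there are arbitrarily small good values. Constants $C,C_0$ depend only on $\phi$ and $R$. We use the following lemma.

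**Lemma 4** *For every good $s$ there is a convex $C^3$ function $\tilde\phi$ such that, for all $x\in I$ and all subgradients $g$ of $\phi$ at $x$,*

$$|\tilde\phi'''(x)|\le32K(s)\,\tilde\phi''(x),\qquad|\tilde\phi'(x)-g|\le Cs^{1/8}.$$

Letting $s\to0$ through good values shows that $\phi$ is differentiable on $I$, with a continuous derivative. By Proposition 1, it now suffices to prove that the losses along any two $\xi$-steepest curves agree on $[0,R]$ up to an error that tends to zero with $\xi$, uniformly over problems.

Let $F,G$ be the fits along two such curves, and let $D$ be their divergence. As in (8),

$$\langle\phi'(F)-\phi'(G),F'-G'\rangle\le2\xi.$$

Take a good $s$ with $\xi\le s^{1/8}$. Replacing $\phi$ by $\tilde\phi$ changes both this inner product and $D$ by at most $Cs^{1/8}$. Apply (7) to $\tilde\phi$, integrate, and change back. For $t_1\le t_2$ we obtain

$$D(t_2)\le e^{32K(s)(t_2-t_1)}\big(D(t_1)+C_0s^{1/8}\big). \tag{9}$$

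Put $\theta=1/(e(1+C_0))$. If $\theta^{8j}$ is good and $\xi\le\theta^j$, then (9) shows that $D$ needs time at least $1/(32K(\theta^{8j}))$ to rise from $\theta^j$ to $\theta^{j-1}$.

These times have an infinite sum over the good indices. Indeed, the sum over all indices diverges by (6), and the other indices contribute at most $\sum_j\theta^j$. Given $j_0$, choose $j_1$ so that the good indices in $(j_0,j_1]$ contribute more than $R$. Since $D$ is continuous and $D(0)=0$, it stays below $\theta^{j_0}$ on $[0,R]$ whenever $\xi\le\theta^{j_1}$. Thus $D\to0$ uniformly.

If $B(x,z)=0$, then $\phi'(x+z)=\phi'(x)$. By compactness, for each $\delta>0$ there is therefore a $C_\delta$ with

$$|\phi'(x+z)-\phi'(x)|\le\delta+C_\delta B(x,z)\qquad(x,\ x+z\in I).$$

Hence $|\lambda_F-\lambda_G|\le\delta+C_\delta D$. Along each curve, the derivative of the loss lies between $-\lambda$ and $-\lambda+\xi$. The two losses thus differ by at most $R(\xi+\delta+C_\delta\sup D)$. Letting $\xi\to0$ and then $\delta\to0$ proves (b) and (c). ∎

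**Proof of Lemma** Put $K=K(s)$ and $d=s^{1/4}$, so that $Kd\le s^{1/8}\le1$. Let $U_1,U_2,U_3$ be independent and uniform on $[0,1]$. With $y=x-3d/2$, define

$$\phi_d(x)=\mathbb E\,\phi\big(y+d(U_1+U_2+U_3)\big),\qquad\tilde\phi(x)=\phi_d(x)+\tfrac12d\,x^2.$$

Then

$$\phi_d''(x)=d^{-2}\,\mathbb E\,\Delta_d(y+dU_1),\qquad\phi_d'''(x)=d^{-3}\big(\Delta_d(y+d)-\Delta_d(y)\big).$$

Let $|x|\le2R+3$, and put $q_i=\Delta_{d/2}(y+id/2)$ for $i=0,\dots,4$. By (5), each $q_i$ is at most $2s$ plus three times either neighbor. Hence

$$\Delta_d(y)+\Delta_d(y+d)=q_0+2q_1+2q_2+2q_3+q_4\le32q_2+24s.$$

A second difference is the integral of a tent function against the positive measure $\phi''$. The tent for $q_2$ lies below the tent for $\Delta_d(y+du)$ for every $u\in[0,1]$. So $q_2\le d^2\phi_d''(x)$. Applying (5) again gives

$$|\tilde\phi'''(x)|\le32K\phi_d''(x)+25s/d^3\le32K\tilde\phi''(x).$$

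It follows that $\tilde\phi''$ changes by at most a factor $e$ over distance $1/(32K)$. Since $|\tilde\phi'|\le C$, we get $\tilde\phi''\le CK$ for $|x|\le2R+2$. For $x\in I$, both $g$ and $\phi_d'(x)$ lie between $\phi_d'(x-3d/2)$ and $\phi_d'(x+3d/2)$. Therefore $|\tilde\phi'(x)-g|\le CKd\le Cs^{1/8}$. ∎

### 4.1 Implications of Theorem 3

Conjecture (3) holds for every Osgood loss. On a fixed monotone problem, any limit point of $\beta^\varepsilon(c)$ is feasible for (2) and is optimal by (b), so it equals $\hat\beta(c)$.

## 5. All Other Convex Losses

**Theorem 5** *Suppose $\phi$ is convex and is not an Osgood loss. Then there are $R_1,\gamma_0>0$ with the following property. For every sufficiently small $\varepsilon$, there are a problem with $|b_i|\le R_1$ and a multiple $c\le R_1$ of $\varepsilon$ such that:*

1. *The problem is monotone up to $c$, and its path uses only two weak learners.*
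2. *$\beta^{\varepsilon/2}(t)=\hat\beta(t)$ for all $t\le c$.*
3. *$L(\beta^\varepsilon(c))\ge L(\hat\beta(c))+\gamma_0$ and $\|\beta^\varepsilon(c)-\hat\beta(c)\|_1=2c-\varepsilon$.*

The idea is as follows. Take two observations that the regularized path moves together. Another learner may pull them apart, at a cost in score, or bring them back together, at a gain. If they separate where the curvature is low and rejoin where it is high, the gain exceeds the cost. A stream of such pairs therefore lets suboptimal learners outscore the optimal one, and the surplus pays for heavier pairs later. When the integral in (6) converges, an arbitrarily small error can grow to constant size in bounded time.

**Proof** Fix $R$ for which the integral in (6) converges. The positive constants $C,\gamma$, and those in $O(\cdot)$, depend only on $\phi$ and $R$. We choose a small horizon $T$ in terms of these constants, and then take $\varepsilon$ small in terms of $T$.

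We use learners bounded by 2, and unnormalized weights of total at most $C$. At the end we halve the learners, double $\varepsilon$ and $c$, and normalize the weights.

The next lemma lets us make each suboptimal learner competitive only near a prescribed time.

**Lemma 6** *There are $T_0>0$ and uniformly bounded smooth functions $v_\tau$, for $\tau\in[0,T_0]$, supported in $(-R-1,R+1)$, such that $\Gamma_\tau(t)=\int\psi(y+t)v_\tau(y)\,dy$ satisfies*

$$\Gamma_\tau(\tau)=0,\qquad\Gamma_\tau(t)\ge(t-\tau)^2\quad(0\le t\le T_0).$$

*Step 1: one pair.* For large $j$, put $k_j=\min\{K_R(2^{-j})/2,\ j^2\}$. This sequence is non-decreasing, and $\sum1/k_j<\infty$.

Inequality (5) fails with $K=k_j$ and $s=2^{-j}$. So there are $d_j>0$, a sign $\omega_j$, and four points $x_j+i\omega_jd_j\in[-R,R]$, $i=0,\dots,3$, such that

$$Q_j-P_j>k_jd_j(P_j+Q_j)+2^{-j}. \tag{10}$$

Here $P_j$ is the second difference of $\phi$ over the first three points, and $Q_j$ is that over the last three. In particular $d_j<1/k_j$. Define

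$$\zeta_j(u)=\tfrac13\big(\min\{u,\,3d_j-u\}\big)_+,\qquad X_j^\pm(u)=x_j+\omega_j\big(u\pm\zeta_j(u)\big),$$

$$p_j(u)=-\omega_j\zeta_j'(u)\big[\psi(X_j^+(u))-\psi(X_j^-(u))\big],$$

where $\zeta_j'$ is the right derivative. The function $p_j$ vanishes outside $[0,3d_j]$.

On the first half of this interval, $X_j^+$ travels from the first point to the third at speed $4/3$, and $X_j^-$ from the first to the second at speed $2/3$. There $p_j\le0$, and its integral is $-P_j/4$. On the second half the speeds are exchanged, $p_j\ge0$, and its integral is $Q_j/4$. By (10),

$$W_j:=\int p_j\ge2^{-j-2},\qquad 3d_j\int|p_j|\le\frac{3W_j}{k_j}. \tag{11}$$

*Step 2: streams of pairs.* Let $\Lambda=2^{18}$ and $t_j=\Lambda\sum_{i\ge j}1/k_i$, so that $t_j\downarrow0$. Let $\chi_j$ be the piecewise linear hat function with support $[t_{j+1},t_{j-1}]$ and $\chi_j(t_j)=1$. Its Lipschitz constant is at most $k_j/\Lambda$. Take $T=t_{j_*}$ with $j_*$ large, and put

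$$\sigma(t)=\sum_j2^{-j}\chi_j(t),\qquad\rho_j(r)=\frac{2^{-13j}\chi_j(r)}{W_j}\le4\cdot2^{-12j}.$$

On $(0,T]$ the $\chi_j$ sum to one. There $\sigma$ is increasing and 1-Lipschitz, with $\sigma(t)\le t$.

Stream $j\ge j_*$ consists of pairs indexed by a starting time $r\in[t_{j+1},t_{j-1}]$, with weight density $\rho_j(r)$. Call the stream *active* at $t$ if $t-r\in[0,3d_j]$ for some such $r$. This forces $t\in[t_{j+1},t_{j-2}]$. So at most four streams are active at any $t\le T$, and each has $2^{-j}\le2\sigma(t)$.

By (11), the Lipschitz bound on $\chi_j$ and Jensen's inequality,

$$\Pi(t):=\sum_j\int\rho_j(r)\,p_j(t-r)\,dr\ \ge\sum_{j\text{ active}}2^{-13j}\Big(\chi_j(t)-\frac3\Lambda\Big)\ \ge\ \tfrac12\sigma(t)^{13}. \tag{12}$$

*Step 3: the problem.* The function $\psi$ is not constant. Take a unit interval on which it increases, and bisect repeatedly, keeping the half with the larger increment. The limit point $x_*$ satisfies

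$$\psi(x_*+z)-\psi(x_*-z)\ge\gamma z\qquad(0<z\le1). \tag{13}$$

Also choose a point $x_a$ and a sign $\omega_a$ with $-\omega_a\psi\ge\gamma$ on $[x_a-1,x_a+1]$.

Put $\bar\sigma(t)=\max\{\sigma(t),\sqrt\varepsilon\}$ and $\eta=\varepsilon^8$. The dictionary consists of $h_0$, then $h_*$, then one *decoy* $g_\tau$ for each multiple $\tau$ of $\varepsilon$ in $(0,T]$. The observations, and the values of the learners on them, are as follows.

| Observation | Weight | Offset | $h_0$ | $h_*$ | $g_\tau$ |
|---|---|---|---|---|---|
| stream $(j,r,\pm)$ | $\rho_j(r)\,dr$ | $x_j-\omega_jr$ | $\omega_j$ | $\omega_j$ | $\omega_j(1\pm\zeta_j'(\tau-r))$ |
| clock $y\in[-R-1,R+1]$ | $dy$ | $y$ | $1$ | $1$ | $1+\bar\sigma(\tau)^7v_\tau(y)$ |
| seed $\pm$ | $1$ | $x_*\mp\varepsilon/2$ | $0$ | $\pm1$ | $\mp\varepsilon/4$ |
| anchor | $w$ | $x_a$ | $\omega_a$ | $\omega_a$ | $\omega_a(1-\eta)$ |

We keep only the finitely many streams that are active at some time in $[\varepsilon,T]$.

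The indices $r$ and $y$ run over finite uniform grids, with meshes $dr$ and $dy$. Each grid sum that we replace by an integral below has an integrand of bounded variation, with a bound independent of the mesh and of $t$. We take the grids so fine that each replacement costs at most $\eta/2$.

The weight $w$ is a large constant. We choose it so that, whenever $\|\beta\|_1\le T$, all scores are positive and the anchor contributes at least 1 to the score of $h_0$. Boosting then takes only positive steps. It selects the learner with the largest *advantage*, by which we mean its score minus that of $h_0$.

*Step 4: the regularized path.* Put coefficient $\min\{t,\varepsilon/2\}$ on $h_*$, and the rest of the budget $t$ on $h_0$. By (13), $h_*$ has positive advantage for $t<\varepsilon/2$. Afterwards its advantage is zero.

Now consider the advantage of a decoy. The two members of each stream pair coincide, so the streams contribute nothing. The seed contributes at most zero, and the anchor at most $-\eta$. By Lemma 6,

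$$\text{advantage of }g_\tau\ \le\ -\bar\sigma(\tau)^7(t-\tau)^2-\eta/2. \tag{14}$$

The whole budget is thus spent on learners of maximal score, so this point solves (2).

By the subgradient inequality, any other solution also spends the whole budget, with non-negative coefficients, on those learners. Among such combinations of $h_0$ and $h_*$, the loss varies only through the seed term $\phi(x_*+z)+\phi(x_*-z)$. By (13), this has the unique minimizer $z=0$. So the solution is unique, which proves claim 1.

Boosting with step $\varepsilon/2$ selects $h_*$ once and $h_0$ from then on. This proves claim 2.

*Step 5: boosting with step $\varepsilon$.* The first step selects $h_*$ and overshoots, leaving the seed at $x_*\pm\varepsilon/2$. We show by induction that the step starting at time $k\varepsilon$, for $k\ge1$, selects a decoy $g_{\tau_k}$ with

$$|\tau_k-k\varepsilon|\le\bar\sigma(k\varepsilon)^2. \tag{15}$$

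Assume this for all earlier steps. Put $t=k\varepsilon$ and $\bar\sigma=\bar\sigma(t)$. Note that $\varepsilon\le\bar\sigma^2$ and $\eta\le\bar\sigma^{16}$.

We control errors in the fitted values using only the monotonicity of $\psi$. Moving an argument $X$ by at most $\delta\le1$ changes $\psi$ by at most $\psi(X+\delta)-\psi(X-\delta)$. If $X(r)$ is monotone, has speed at least $2/3$, and stays in a fixed bounded interval, then

$$\int\big[\psi(X(r)+\delta)-\psi(X(r)-\delta)\big]\,dr\le C\delta. \tag{16}$$

We now examine the contributions to the advantage of $g_\tau$.

- *Seed and anchor.* The seed is at $x_*\pm z$, where $z=\varepsilon/2-(k-1)\varepsilon^2/4\ge\varepsilon/4$. So $h_*$ has negative advantage. The seed and the anchor together contribute the same amount $A$ to every decoy. By (13), $A\ge\gamma\varepsilon^2/16-C\eta$.

- *Clock.* By (15), $\bar\sigma(\tau_i)\le2\bar\sigma$ for $i<k$. Observation $y$ is therefore at $y+t+O(\bar\sigma^7)$. By (16), the clock contributes $-\bar\sigma(\tau)^7\big(\Gamma_\tau(t)+O(\bar\sigma^7)\big)$.

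- *Streams.* Only the streams active at $\tau$ matter, so their contribution is $O(\bar\sigma(\tau)^{12})$.

For $\tau=t$ we need the stream contribution more precisely. Observation $(j,r,\pm)$ is at

$$x_j+\omega_j\Big(t-r\pm\varepsilon\sum_{i=1}^{k-1}\zeta_j'(\tau_i-r)\Big).$$

Compare the sum with $\zeta_j(t-r)=\int_0^t\zeta_j'(u-r)\,du$. For $u\in[i\varepsilon,(i+1)\varepsilon]$ we have $|\tau_i-u|\le2\bar\sigma^2$. So $\zeta_j'(\tau_i-r)=\zeta_j'(u-r)$, unless $u-r$ is within $2\bar\sigma^2$ of one of the three jumps of $\zeta_j'$. The omitted interval $[0,\varepsilon]$ contributes at most $\varepsilon/3$. The observation is therefore at $X_j^\pm(t-r)+O(\bar\sigma^2)$. The active densities are $O(\bar\sigma^{12})$, so by (16) the streams contribute $\Pi(t)+O(\bar\sigma^{14})$ to $g_t$.

Combining these estimates with (12) and $\Gamma_t(t)=0$, we get

$$\text{advantage of }g_t\ \ge\ A+\tfrac12\sigma(t)^{13}-C\bar\sigma^{14}\ \ge\ A-C\varepsilon^7>0.$$

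For the second inequality there are two cases. If $\bar\sigma=\sigma(t)$, the middle term dominates the last because $T$ is small. Otherwise $\bar\sigma^{14}=\varepsilon^7$.

The selected learner is therefore a decoy $g_\tau$ with advantage at least $A-C\varepsilon^7$. The three contributions above, together with Lemma 6, give

$$\bar\sigma(\tau)^7(t-\tau)^2\le C\big(\bar\sigma(\tau)^{12}+\bar\sigma(\tau)^7\bar\sigma^7+\varepsilon^7\big).$$

Since $\varepsilon^7\le\bar\sigma(\tau)^{14}$, it follows that $|t-\tau|\le C\max\{\bar\sigma(\tau),\bar\sigma\}^{5/2}$. The function $\bar\sigma(\cdot)$ is small and 1-Lipschitz, so this forces $\bar\sigma(\tau)\le2\bar\sigma$. Hence $|t-\tau|\le C\bar\sigma^{5/2}\le\bar\sigma^2$, which completes the induction.

*Step 6: the gap.* Let $c=\varepsilon\lfloor T/\varepsilon\rfloor$. Boosting has put $\varepsilon$ on $h_*$, nothing on $h_0$, and $c-\varepsilon$ on decoys. Its distance from $\hat\beta(c)$ is thus $2c-\varepsilon$. The subgradient inequality at $\hat\beta(c)$ and (14) give

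$$L(\beta^\varepsilon(c))-L(\hat\beta(c))\ge\varepsilon\sum_k\bar\sigma(\tau_k)^7(c-\tau_k)^2.$$

If $k\varepsilon\in[T/3,T/2]$, then (15) places $\tau_k$ in $[T/4,2T/3]$. So the right side is at least $\gamma T^3\sigma(T/4)^7$, which does not depend on $\varepsilon$. This proves claim 3. ∎

**Proof of Lemma** For smooth $v$ with compact support in $(-R-1,R+1)$, the function $\Gamma^v(t)=\int\psi(y)v(y-t)\,dy$ is smooth. We claim that its value and first two derivatives at $t=0$ can be prescribed arbitrarily.

Suppose not. Then on that interval $\psi$ satisfies, as a distribution, a nontrivial homogeneous linear differential equation with constant coefficients and order at most two. Hence $\phi$ is analytic there, and $\phi''$ satisfies the same equation. Since $\phi''\ge0$, a zero of $\phi''$ is also a zero of $\phi'''$, and so forces $\phi''\equiv0$. Thus $\phi''$ is either identically zero or positive on $[-R,R]$. In both cases $K_R$ is bounded (Section 2.2), contrary to our choice of $R$.

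Choose three functions $v$ whose triples of value and derivatives are linearly independent at $t=0$. They remain so at all small $t=\tau$. Let $v_\tau$ be the linear combination with

$$\Gamma_\tau(\tau)=\Gamma_\tau'(\tau)=0,\qquad\Gamma_\tau''(\tau)=4.$$

Its coefficients are continuous in $\tau$. For small $T_0$ we therefore have $\Gamma_\tau''(t)\ge2$ for all $t,\tau\in[0,T_0]$, and the lemma follows. ∎

## 6. Examples

Both examples use three learners $h_0,h_1,h_2$. Advantages are again measured against $h_0$.

### 6.1 A Counterexample to the Conjecture

The problem in Theorem 5 depends on $\varepsilon$. If the curvature oscillates at every scale, the same observations can be reused, and a single problem suffices.

**Theorem 7** *There is a strongly convex loss with a Lipschitz derivative, and a monotone regression problem with $n=5$ and $J=3$, for which (3) fails.*

**Proof** Let $\phi(0)=\phi'(0)=0$, and let $\phi''=1$ outside $(0,1]$. On $(2^{-k-1},2^{-k}]$, let $\phi''=256$ for even $k\ge0$ and $\phi''=1/256$ for odd $k$. Put

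$$p=\beta_1-1,\quad q=\beta_2,\quad t=\beta_0+p+q,\quad z=\frac{16p-q}{256},\quad w=\frac{16q-p}{256}.$$

The five observations have equal weights and fitted values

$$t+z,\qquad t-z,\qquad-2+w,\qquad-2-w,\qquad t-1000.$$

This defines three linearly independent learners, so $L$ is strictly convex. The learners are bounded by $17/16$, and can be rescaled if desired. The last observation keeps all scores positive along both paths up to budget 2.

Let $f=\phi'(t+z)-\phi'(t-z)$. Up to a common positive factor, the advantages of $h_1$ and $h_2$ are $2w-16f$ and $f-32w$. At $(0,c,0)$ with $c<1$ we have $z<0<w$, so $h_1$ is strictly best. At $(c-1,1,0)$ we have $z=w=0$, so all scores are equal. These points therefore form the regularized path for $c\le1$ and for $1\le c\le2$, respectively. It is monotone.

Take $\varepsilon=1/(N+\frac12)$ with $N$ a large integer. After $N+1$ steps, boosting has $p=t=\varepsilon/2$. From then on, $p$ and $q$ are non-negative and non-decreasing, and $|z|\le t/16$.

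Let *window $k$* consist of the steps that start at some $t\in[0.6,0.9]\cdot2^{-k}$. At these steps both $t\pm z$ lie in $(2^{-k-1},2^{-k}]$. Selecting $h_0$ requires both advantages to be non-positive, which has the following consequences.

- In an even window, $f=512z$. Selecting $h_0$ requires $16z\le w$, and hence $q\ge8p$.
- In an odd window, $f=z/128$. Selecting $h_0$ requires $16w\le z$, and hence $p\ge8q$.

Let $m_k$ be the value of $p+q$ after window $k$. Let $k_0$ be the largest even integer with $2^{-k_0}\ge10\varepsilon$. Then $m_{k_0}\ge\varepsilon/2\ge2^{-k_0}/80$.

Take an even $k<k_0$. If $h_0$ is never selected in one of the windows $k+1$ and $k$, then every step of that window increases $p+q$, and $m_k\ge2^{-k}/10$. Otherwise $p\ge\frac89m_{k+2}$ at some step of window $k+1$, and $q\ge8p$ at a later step of window $k$. In either case,

$$m_k\ge\min\{2^{-k}/10,\ 4m_{k+2}\}.$$

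By downward induction, $m_0\ge1/80$. Hence $\|\beta^\varepsilon(2)-\hat\beta(2)\|_1\ge1/80$ for every large $N$. ∎

### 6.2 The Exponential Loss

The bound of Theorem 2 grows exponentially in $c$. For the loss of AdaBoost this cannot be avoided.

**Proposition 8** *Let $\phi(x)=e^{-x}$. For every small $\varepsilon$ there are $c\le4\log(1/\varepsilon)$ and a problem with zero offsets, monotone up to $c$, on which*

$$L(\beta^\varepsilon(c))-L(\hat\beta(c))\ge\frac1{600\log(1/\varepsilon)}.$$

**Proof** Let $a$ solve $ae^{a/2}=\varepsilon^{-2}$, so that $a\le4\log(1/\varepsilon)$. Put $m=\varepsilon^2/10$, $t=\beta_0+\beta_1+\beta_2$ and $w=\beta_1-\varepsilon\beta_2/4$. Take five observations with margins $t/a$, $(-t\pm\beta_2)/2$ and $\pm w$, and with unnormalized weights $1$, $m,m$ and $e^{\pm\varepsilon/2}$. The unnormalized loss is

$$e^{-t/a}+2me^{t/2}\cosh(\beta_2/2)+2\cosh(w-\varepsilon/2),$$

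which is strictly convex in $\beta$.

For $t\le a$ we have $me^{t/2}\le1/(10a)$. So all scores are positive as long as $0\le\beta_2\le1.6$ and $|w|\le\varepsilon$. The advantages of $h_1$ and $h_2$ are

$$-2\sinh(w-\varepsilon/2)\qquad\text{and}\qquad\tfrac\varepsilon2\sinh(w-\varepsilon/2)-me^{t/2}\sinh(\beta_2/2).$$

The regularized path therefore puts $\min\{t,\varepsilon/2\}$ on $h_1$ and the rest on $h_0$.

Boosting selects $h_1$ first. After that $w-\varepsilon/2=\varepsilon(2-\beta_2)/4$, so $h_1$ is not selected again while $\beta_2<2$. Boosting then selects $h_2$ until $\beta_2$ exceeds 1, because $\frac18>\frac1{10}e^{1/2}\sinh\frac12$. It never selects $h_2$ once $\beta_2\ge3/2$, because $\frac1{16}<\frac1{10}e^{3/4}\sinh\frac34$.

At $c=\varepsilon\lfloor a/\varepsilon\rfloor$, the unnormalized excess loss is thus at least $2me^{c/2}(\cosh\frac12-1)\ge1/(40a)$. The total weight is less than $3.1$, and the claim follows. ∎

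## 7. Discussion

For squared error, $K=0$ in (7), and two exact steepest curves never move apart. This explains why the agreement between stagewise fitting and the lasso is so robust. For other losses, a difference between two fits can be amplified as the fits move through regions of changing curvature. Theorem 3 shows that this is the only obstruction to uniform agreement, and that a rich enough dictionary can exploit it fully.

Uniform agreement is strictly stronger than agreement on each data set. Appendix A proves (3) for the Huber and squared hinge losses on every fixed monotone problem. By Theorem 5, however, no one step size serves all problems. The Huber and pseudo-Huber losses thus fall on opposite sides of the characterization, although they have nearly the same shape.

Theorem 5 is a worst-case statement. Its constant $\gamma_0$ may be very small, and it uses real-valued weak learners and nonzero offsets. In regression the offsets are simply the responses. In classification they amount to boosting from an initial model.

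## 8. Summary and Future Work

We have shown that:

- The conjectured equivalence between slow boosting and monotone $l_1$-regularized paths is false for general convex losses.
- It holds uniformly over samples and dictionaries exactly for the Osgood losses. These are also exactly the losses for which the training loss is uniformly insensitive to the choice of a small step size.

Two questions remain open:

- Which losses satisfy (3) on every fixed problem? This class contains the Osgood losses and the differentiable piecewise quadratic losses, and it excludes the loss of Theorem 7.
- Does the failure in Theorem 5 occur for the dictionary of all decision trees of a given size?

## Appendix A. Piecewise Quadratic Losses on a Fixed Problem

**Proposition 9** *Let $\phi$ be convex, differentiable and piecewise quadratic, with finitely many pieces. Then (3) holds for every problem that is monotone up to $c$.*

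**Proof** The curves $\beta^\varepsilon$ are 1-Lipschitz, so it suffices to identify each uniform subsequential limit $\beta$. Passing to the limit in Proposition 1 shows that $\beta$ is $0$-steepest. Let $t_0$ be the largest $t\le c$ with $\beta(t)=\hat\beta(t)$, and suppose $t_0<c$. Put $\lambda_0=\lambda(\beta(t_0))$.

If $\lambda_0=0$, then $\beta(t_0)$ is an unconstrained minimizer. The loss does not increase along $\beta$, so $\beta(c)$ solves (2). By uniqueness, this contradicts $t_0<c$.

If $\lambda_0>0$, let $S$ be the convex hull of the signed coordinate vectors with score $\lambda_0$. By continuity of the scores, $z(u)=\beta(t_0+u)-\beta(t_0)$ has $z'(u)\in S$ for almost all small $u>0$. Monotonicity and the optimality conditions for (2) likewise give $\hat\beta(t_0+u)-\beta(t_0)\in uS$. For small $u$ and $z\in uS$,

$$L(\beta(t_0)+z)=L(\beta(t_0))-\lambda_0u+Q(z),$$

where $Q$ is convex, differentiable and positively homogeneous of degree two.

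Let $a$ minimize $Q$ over $S$. Steepness, convexity and Euler's identity $\nabla Q(z)\cdot z=2Q(z)$ give

$$u\,\frac{d}{du}Q(z(u))\le\nabla Q(z(u))\cdot ua\le u^2Q(a)+Q(z(u)).$$

So $Q(z(u))/u$ has derivative at most $Q(a)$. It tends to zero as $u\to0$, and hence $Q(z(u))\le Q(ua)$. Therefore $L(\beta(t_0+u))\le L(\hat\beta(t_0+u))$. By uniqueness the two points coincide, which contradicts the choice of $t_0$. ∎

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

C. M. Dafermos. The second law of thermodynamics and stability. *Archive for Rational Mechanics and Analysis*, 70:167–179, 1979.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32(2):407–499, 2004.

R. M. Freund, P. Grigas, and R. Mazumder. A new perspective on boosting in linear regression via subgradient optimization and relatives. *Annals of Statistics*, 45(6):2328–2364, 2017.

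T. Hastie, J. Taylor, R. Tibshirani, and G. Walther. Forward stagewise regression and the monotone lasso. *Electronic Journal of Statistics*, 1:1–29, 2007.

Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In *Conference on Learning Theory*, 2020.

J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constructive Approximation*, 19:509–523, 2003.

S. Ohta and K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. *Archive for Rational Mechanics and Analysis*, 204:917–944, 2012.

W. F. Osgood. Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. *Monatshefte für Mathematik und Physik*, 9:331–345, 1898.

S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2026.

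S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research*, 5:941–973, 2004.

Y. Su, J. Li, and Y. Liu. When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314, 2026.

M. Telgarsky. Margins, shrinkage, and boosting. In *International Conference on Machine Learning*, 2013.

R. J. Tibshirani. A general framework for fast stagewise algorithms. *Journal of Machine Learning Research*, 16:2543–2588, 2015.

T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, 33(4):1538–1579, 2005.

P. Zhao and B. Yu. Stagewise lasso. *Journal of Machine Learning Research*, 8:2701–2726, 2007.
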